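\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cross}{\lozenge}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Maximum Likelihood Degrees of Hypercubes and Cross Polytopes by Counting Orthants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the result of Am\'endola and Oldekop that the log-linear models of the $d$-cube $[-1,1]^d$ and of its dual, the cross polytope, both have maximum likelihood (ML) degree $2^d$ with the standard scaling. A single lemma shows that, for every positive data vector, all solutions of the score equations are real and each orthant contains exactly one of them. The proof consists of an inequality between imaginary parts and the monotonicity of a function of one variable. We also recover their family of ML degree one scalings of the cube, and we determine the ML degree of the cross polytope for all positive scalings.
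\end{abstract}

\section{Introduction}

The lattice points of a polytope define a \emph{log-linear model}, whose Zariski closure is a toric variety. Fitting such a model to data by maximum likelihood leads to a system of algebraic equations, the \emph{score equations}. Their number of complex solutions for generic data is the \emph{maximum likelihood degree} of the model \cite{CHKS}.

Am\'endola and Oldekop \cite{AO} studied this invariant for \emph{reflexive polytopes}, continuing the work of Am\'endola, Kosta and Kubjas \cite{AKK} on polygons. Their main formulas in arbitrary dimension concern the dual pair
\[
C_d=[-1,1]^d \qquad\text{and}\qquad \cross_d=\operatorname{conv}(\pm e_1,\ldots,\pm e_d).
\]
With the standard scaling, both polytopes have ML degree $2^d$ \cite[Theorems 5.3 and 5.13]{AO}, although their toric varieties have degrees $d!\,2^d$ and $2^d$. Moreover, an explicit family of scalings lowers the ML degree of the cube to one \cite[Theorem 5.9]{AO}. These three theorems are the subject of this note. We do not revisit the computations for reflexive polyhedra or the other families in \cite{AO}.

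The proofs of the two formulas in \cite{AO} pass through toric geometry. The degree of the toric variety is a normalized volume, it bounds the ML degree, and the bound is attained exactly when the \emph{principal $A$-determinant} does not vanish \cite[Corollary 8 and Theorem 2]{ABB}. That determinant factors into discriminants of faces \cite[Chapter 10]{GKZ}, so each face has to be tested for singularities. This is carried out for $\cross_d$ and for the segment, and the cube then follows from a product formula. Another general tool is Huh's expression of the ML degree as a signed Euler characteristic \cite{Huh}. See \cite{DLL, TW} for recent applications to toric models.

The proof given here uses none of these results. We show that in both formulas $2^d$ is the number of \emph{orthants} of $\RR^d$: for all positive data there is one solution in each orthant, and there are no other complex solutions. The simplification is greatest for the cross polytope, whose equations are coupled and for which we know of no earlier direct count. For the cube the gain is modest, since \cite[Proposition 5.7]{AO} already separates the variables and solves the resulting quadratic equations. We keep that separation, and obtain the count from the same lemma as for the cross polytope.

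Our argument has precedents in other settings. Birch's theorem \cite[Theorem 9]{ABB} gives the unique solution in the positive orthant. Results with one critical point per region and no non-real ones are due to Varchenko \cite{Var} for the bounded regions of a real hyperplane arrangement, and to Friedman, Sturmfels and Wiesmann \cite[Theorem 2.1]{FSW} for squared linear models. Reducing a coupled system to one equation in square roots for each sign vector is a technique from the study of Kuramoto oscillators; see Coss, Hauenstein, Hong and Molzahn \cite[Section 2]{CHHM}. Similar signed sums define the $k$-ellipse \cite{NPS}. Finally, comparing imaginary parts is a classical way to prove that roots are real.

Section \ref{sec:models} fixes the notation. In Section \ref{sec:main} we prove the three theorems. Section \ref{sec:scaled}, which is not needed for them, extends the count to cross polytopes with positive scalings.

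\section{Log-Linear Models and Score Equations}\label{sec:models}

We follow the conventions of \cite{ABB, AO} and write $[d]=\{1,\ldots,d\}$. Let $P\subseteq\RR^d$ be one of the polytopes $C_d$ and $\cross_d$, where $d\ge1$. Its lattice points $a_1,\ldots,a_n$ form the columns of the \emph{design matrix} $A$. A \emph{scaling} $c\in(\CC^*)^n$ determines the parametrization $p_i=c_i s\theta^{a_i}$, with $(s,\theta)\in(\CC^*)^{d+1}$, and the Laurent polynomial
\[
f(\theta)=\sum_{i=1}^n c_i\theta^{a_i}.
\]
Unless stated otherwise, we use the \emph{standard scaling} $c=(1,\ldots,1)$. The parametrization is injective because $P$ contains $0,e_1,\ldots,e_d$.

For a nonzero data vector $u\in\NN^n$, put $u_+=u_1+\cdots+u_n$ and $b=Au/u_+$. The \emph{score equations} are $p_1+\cdots+p_n=1$ and $Ap=b$. In the parameters they read $sf=1$ and $s\theta_k\,\partial f/\partial\theta_k=b_k$. Eliminating $s$, we obtain the equivalent system
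\begin{equation}\label{eq:score}
\theta_k\frac{\partial f}{\partial\theta_k}(\theta)=b_kf(\theta)\quad\text{for all }k\in[d],\qquad f(\theta)\neq0.
\end{equation}

\begin{definition}
The \emph{ML degree} of $P$ with scaling $c$ is the number of solutions $\theta\in(\CC^*)^d$ of \eqref{eq:score} for generic $u\in\NN^n$.
\end{definition}

We call $u$ \emph{positive} if all its entries are positive. Any other data vector lies on the hypersurface $u_1\cdots u_n=0$. Hence a count of solutions that holds for every positive $u$ is the ML degree. The \emph{orthant} of a sign vector $\varepsilon\in\{\pm1\}^d$ is the set of $\theta\in\RR^d$ with $\varepsilon_k\theta_k>0$ for all $k$.

\section{Hypercubes and Cross Polytopes}\label{sec:main}

We state the two formulas together, in the stronger form that we prove.

\begin{theorem}\label{thm:main}
For $d\ge1$, the cube $C_d$ and the cross polytope $\cross_d$ have ML degree $2^d$ with the standard scaling. More precisely, for every positive $u$, the score equations of either polytope have exactly one solution in each orthant and no other solutions in $(\CC^*)^d$.
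\end{theorem}

For uniform data we have $b=0$, and the solutions are the sign vectors themselves. The following lemma shows that each orthant keeps its solution when $b$ varies.

\begin{lemma}\label{lem:orthants}
Let $b\in\RR^d$ satisfy $\beta:=|b_1|+\cdots+|b_d|<1$. Then the system
\begin{equation}\label{eq:system}
\theta_k-\theta_k^{-1}=b_kt\quad\text{for all }k\in[d],\qquad t=1+\sum_{k=1}^d(\theta_k+\theta_k^{-1})
\end{equation}
has exactly $2^d$ solutions $(\theta,t)\in(\CC^*)^d\times\CC$, one with $\theta$ in each orthant. All of them have $t\neq0$.
\end{lemma}

\begin{proof}
For $z\in\CC^*$ we have $\im(z\pm z^{-1})=(1\mp|z|^{-2})\im z$, and therefore
\begin{equation}\label{eq:im}
|\im(z+z^{-1})|\le|\im(z-z^{-1})|.
\end{equation}
Thus every solution of \eqref{eq:system} satisfies
\[
|\im t|\le\sum_{k=1}^d|\im(\theta_k+\theta_k^{-1})|\le\sum_{k=1}^d|\im(\theta_k-\theta_k^{-1})|=\beta\,|\im t|.
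\]
Since $\beta<1$, the number $t$ is real.

For real $t$, the $k$-th equation $\theta_k^2-b_kt\,\theta_k-1=0$ has one positive and one negative root. By the identity $(z+z^{-1})^2=4+(z-z^{-1})^2$, the root of sign $\varepsilon_k$ satisfies $\theta_k+\theta_k^{-1}=\varepsilon_k\sqrt{4+b_k^2t^2}$. So all solutions are real, and those in the orthant of $\varepsilon$ correspond bijectively to the real zeros of
\[
h_\varepsilon(t)=t-1-\sum_{k=1}^d\varepsilon_k\sqrt{4+b_k^2t^2}.
\]
The derivative of the $k$-th square root has absolute value at most $|b_k|$. Hence $h_\varepsilon'\ge1-\beta>0$ on all of $\RR$, and $h_\varepsilon$ has exactly one real zero. This zero is not $t=0$, because $h_\varepsilon(0)=-1-2\sum_k\varepsilon_k$ is an odd integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $u$ is positive, $b$ is an average of the lattice points in which the origin has positive weight. Therefore $\sum_k|b_k|<1$ for the cross polytope, and $|b_k|<1$ for every $k$ for the cube.

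The lattice points of $\cross_d$ are $0,\pm e_1,\ldots,\pm e_d$, so $f=1+\sum_k(\theta_k+\theta_k^{-1})$. With $t=f(\theta)$, the score equations \eqref{eq:score} are the system \eqref{eq:system} together with $t\ne0$. Lemma \ref{lem:orthants} gives the claim.

The lattice points of $C_d$ form the set $\{-1,0,1\}^d$, so $f=t_1\cdots t_d$ with $t_k=1+\theta_k+\theta_k^{-1}$. After cancelling the nonzero factors $t_j$, $j\ne k$, from the $k$-th equation, \eqref{eq:score} becomes
\[
\theta_k-\theta_k^{-1}=b_kt_k,\qquad t_k\neq0,\qquad k\in[d].
\]
These are $d$ independent copies of the one-dimensional case of Lemma \ref{lem:orthants}. Each has exactly two solutions, one positive and one negative.
\end{proof}

\begin{remark}
For the cube alone, the lemma can be bypassed. The $k$-th equation is the quadratic $(1-b_k)\theta_k^2-b_k\theta_k-(1+b_k)=0$ of \cite[Proposition 5.7]{AO}. Its outer coefficients have opposite signs, so it has one root of each sign. At a root, $t_k=0$ would force $\theta_k=\pm1$, where $t_k$ is odd.
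\end{remark}

We now turn to the ML degree one scalings of \cite[Theorem 5.9]{AO}. Given $c_{k,-1},c_{k,0},c_{k,1}\in\CC^*$ for $k\in[d]$, the \emph{product scaling} of $C_d$ assigns the coefficient $\prod_k c_{k,m_k}$ to the lattice point $(m_1,\ldots,m_d)$. The proof cancels a repeated factor, as is done for scrolls and Veronese varieties in \cite[Example 20 and Theorem 25]{ABB}.

\begin{theorem}\label{thm:one}
If $c_{k,0}^2=4c_{k,-1}c_{k,1}$ for all $k\in[d]$, then $C_d$ with the product scaling has ML degree one. For every positive $u$, the only solution of the score equations is
\[
\theta_k=\rho_k\,\frac{1+b_k}{1-b_k},\qquad\text{where }\rho_k=\frac{c_{k,0}}{2c_{k,1}}.
\]
\end{theorem}

\begin{proof}
By the hypothesis,
\[
f=\prod_{k=1}^d\bigl(c_{k,-1}\theta_k^{-1}+c_{k,0}+c_{k,1}\theta_k\bigr)=\prod_{k=1}^dc_{k,1}\,\theta_k^{-1}(\theta_k+\rho_k)^2.
\]
Dividing by $f$ turns \eqref{eq:score} into $(\theta_k-\rho_k)/(\theta_k+\rho_k)=b_k$ for $k\in[d]$. Since $|b_k|<1$, the stated value is the unique solution of this equation, and it differs from $0$ and $-\rho_k$.
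\end{proof}

\section{Scaled Cross Polytopes}\label{sec:scaled}

In Lemma \ref{lem:orthants}, the exact values of the coefficients matter only in the final parity argument. For other positive scalings, the same proof determines which orthants lose their solution. We write $c_0$ for the coefficient of the origin and $c_k^{\pm}$ for the coefficient of $\pm e_k$.

\begin{proposition}\label{prop:scaled}
Let $c_0,c_k^+,c_k^-$ be positive real numbers, and put $r_k=\sqrt{c_k^+c_k^-}$ for $k\in[d]$. The ML degree of $\cross_d$ with this scaling is the number of $\varepsilon\in\{\pm1\}^d$ such that
\[
c_0+2\sum_{k=1}^d\varepsilon_kr_k\neq0.
\]
For every positive $u$, the score equations have exactly one solution in the orthant of each such $\varepsilon$, and no other solutions in $(\CC^*)^d$.
\end{proposition}

\begin{proof}
As before, $\beta=\sum_k|b_k|<1$. The substitution $\theta_k=z_k\sqrt{c_k^-/c_k^+}$ preserves orthants and turns \eqref{eq:score} into
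\[
r_k(z_k-z_k^{-1})=b_kt\quad\text{for all }k\in[d],\qquad t=c_0+\sum_{k=1}^dr_k(z_k+z_k^{-1}),\qquad t\neq0.
\]
Since $r_k>0$, inequality \eqref{eq:im} gives $|\im t|\le\beta\,|\im t|$, so $t$ is real. For real $t$, the $k$-th equation has one root of each sign $\varepsilon_k$, and this root satisfies $r_k(z_k+z_k^{-1})=\varepsilon_k\sqrt{4r_k^2+b_k^2t^2}$. Thus all solutions are real, and those in the orthant of $\varepsilon$ correspond to the nonzero real zeros of
\[
t-c_0-\sum_{k=1}^d\varepsilon_k\sqrt{4r_k^2+b_k^2t^2}.
\]
This function has derivative at least $1-\beta$, so it has exactly one real zero. The zero is $t=0$ precisely when $c_0+2\sum_k\varepsilon_kr_k=0$.
\end{proof}

\begin{example}[A scaled $\cross_2$]
The scaling in \cite[Example 5.14]{AO} corresponds to
\[
f=2+4\theta_1+4\theta_1^{-1}+25\theta_2+\theta_2^{-1}.
\]
Here $r_1=4$ and $r_2=5$, and $2+8\varepsilon_1+10\varepsilon_2$ vanishes only for $\varepsilon=(1,-1)$. By Proposition \ref{prop:scaled} the ML degree is three, in agreement with the numerical computation reported there.
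\end{example}

\end{document}
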